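\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\operatorname{He}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathbb T}}
\newcommand{\Olin}{\Omega^{\rm lin}}
\newcommand{\Ocq}{\Omega^{\rm cq}}
\newcommand{\Oosc}{\Omega^{\rm osc}}
\newcommand{\su}{\mathsf u}
\newcommand{\sv}{\mathsf v}
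\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Arithmetic Obstructions to Exact Matrix PI and PID Gain Regions\\
for Uncertain Non-Affine MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao recently determined all scalar PI and PID gains that uniformly and
exponentially regulate two classes of uncertain non-affine systems with
$m\ge2$ channels. These regions are semialgebraic, and a test on linear
plants recovers them. This paper keeps the plant classes and lets the
gains be matrices. For every $m\ge8$ we construct a rational curve of gains
that regulates the whole class at large half-integer parameters, but admits
a periodic tracking error at large integer parameters. The exact region is
therefore not semialgebraic. No semialgebraic condition even approximates it
within a constant factor in the bounds on the state Jacobians. When $m$ is
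part of the input and the gains are written in binary, such an approximation
is NP-hard, even among gains that stabilize every linear plant in the class.
Both results keep the bound on the input Jacobian fixed. For complex-linear
PI gains with a Hermitian positive definite proportional gain and stable
zeros, we determine up to a constant factor how much slack in that bound
makes the linear test sufficient again.
\end{abstract}

\section{Introduction}

Proportional--integral (PI) and proportional--integral--derivative (PID)
controllers are often tuned with little knowledge of the plant. One would
therefore like to know the set of all gains that work for every plant in a
given uncertainty class. This exact gain region shows how much uncertainty a
controller tolerates, and it is the largest domain on which performance can
be optimized without giving up robust stability.

For nonlinear multi-input multi-output (MIMO) plants described only by
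bounds on their Jacobians, Zhao and Guo~\cite{ZhaoGuo} gave explicit
sufficient gain conditions. Zhao~\cite{Zhao} then found the exact regions
for first-order plants under PI control and second-order plants under PID
control, with $m\ge2$ channels. The PI region is
\[
\{(k_p,k_i)\in\R_{>0}^2:\ k_i+Lk_p<bk_p^2\},
\]
where $L$ bounds the state Jacobian and $b$ is a lower bound on the
symmetric part of the input Jacobian. The PID region equals both the set of
gains with a common quadratic Lyapunov function and the set of gains that
stabilize all linear plants. Zhao, Zhu and Guo~\cite{ZhaoZhuGuo} later
showed that one linear plant decides global PID regulation in the
single-channel case, and for affine MIMO plants with symmetric Jacobians.
The paper~\cite{Zhao} closes by asking when a tractable certificate and a
tractable test family can capture the exact region.

All these exact descriptions use \emph{scalar} gains, shared by every
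channel. A general MIMO controller has matrix gains. One might expect these
to call only for a larger linear matrix inequality (LMI), or for a richer
family of Lyapunov functions or test plants. We show that no algebraic
description of this kind exists, although the plant classes are exactly
those of~\cite{Zhao}. The contributions are as follows.

\emph{i) The exact region detects the integers.}
For PI and for PID control with $m\ge8$, we give an explicit rational curve
$\nu\mapsto K^\nu$ of gains. Fix any positive uncertainty bounds. For all
large $\nu$, the gain $K^\nu$ stabilizes every linear plant. It regulates
the full nonlinear class when $\nu$ is a large half-integer, and it admits
a periodic tracking error when $\nu$ is a large integer
(Theorem~\ref{thm:curve}). Hence the exact region is not semialgebraic, and
no semialgebraic set approximates it within any fixed factor in $L$
(Corollary~\ref{cor:tame}).

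\emph{ii) The robustness margin is hard to approximate.}
If $m$ is part of the input and the gains are rational matrices written in
binary, it is NP-hard to approximate the largest tolerated $L$ within any
constant factor (Theorem~\ref{thm:hard}). All linear plants are stable in
the hard instances, so the difficulty comes from the nonlinear ones.

\emph{iii) The price of restoring the linear test.}
The two results above keep $b$ fixed. Consider complex-linear PI gains with
a Hermitian positive definite proportional gain and stable zeros. For these,
the linear test at $(L,b)$ implies nonlinear regulation at $(L',b')$ whenever
$b'/b-1>(L'/L)^2$. For even $m\ge8$ and $L'\le L$, this quadratic law is
optimal up to an absolute constant (Theorem~\ref{thm:slack}).

Negative results of a similar type are known for other stability problems.
Kozyakin~\cite{Kozyakin} proved that absolute stability of desynchronized
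linear systems has no semialgebraic criterion. Robust stability of interval
matrices~\cite{Nemirovskii} and computation of the complex structured
singular value~\cite{TokerOzbay} are NP-hard; see also~\cite{BlondelTsitsiklis}.
Those results use switching or many independent uncertain parameters. Here
the uncertainty is one time-invariant map with unstructured Jacobian bounds,
and only the gain matrices can be chosen.

Several of our tools come from earlier work. Comparing a static nonlinearity
at two different times is the idea behind Zames--Falb multipliers and delay
integral quadratic constraints~\cite{ZamesFalb,Altshuller}; the general
framework is that of~\cite{MegretskiRantzer}. Heath, Carrasco and
Zhang~\cite{Heath} showed that such multipliers are restricted at
harmonically related frequencies. Kharitenko and Scherer~\cite{Kharitenko}
built destabilizing multivariable nonlinearities by interpolating periodic
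signals. Our reduction adapts the encoding of Label Cover by linear
equations due to Arora, Babai, Stern and Sweedyk~\cite{ABSS}. The new
ingredient is a family of PI and PID gains whose nonlinear robustness is
governed, from both sides, by integer relations among prescribed frequencies.

Section~\ref{sec:matrix} constructs these gains and rules out algebraic
descriptions. Section~\ref{sec:hard} states the hardness result, and
Section~\ref{sec:scope} examines the role of $b$. The longer proofs are in
Section~\ref{sec:proofs}.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\norm\cdot$ for the spectral
norm. The conjugate transpose is $A^*$, and $\He A:=(A+A^*)/2$. Inequalities
between vectors are componentwise. A polynomial is Hurwitz if its zeros have
negative real parts. We identify $\C^d$ with $\R^{2d}$. The \emph{real form}
of a complex matrix replaces each entry $\alpha+\ii\alpha'$ by
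$\bigl[\begin{smallmatrix}\alpha&-\alpha'\\ \alpha'&\alpha\end{smallmatrix}\bigr]$;
for matrix polynomials this is done to each coefficient. The real form of
$M(s)$, evaluated at $s=\ii\omega$, is unitarily similar to
$\diag\bigl(M(\ii\omega),\overline{M(-\ii\omega)}\bigr)$.

\section{PI and PID control with matrix gains}
\label{sec:matrix}

\subsection{Problem formulation and the gain regions}

Let $n\in\{1,2\}$ and consider
\begin{equation}\label{eq:plant}
x^{(n)}=f(x_1,\dots,x_n,u),\qquad x_j:=x^{(j-1)},\qquad x,u\in\R^m .
\end{equation}
For $L=(L_1,\dots,L_n)\in\R^n_{>0}$ and $b>0$, the class $\mathcal F(L,b)$
consists of the $C^1$ maps $f$ that satisfy, at every point,
\begin{equation}\label{eq:class}
\norm{\partial f/\partial x_j}\le L_j\quad(1\le j\le n),\qquad
\He(\partial f/\partial u)\succeq bI .
\end{equation}
For a constant setpoint $x^\circ$, put $e=x^\circ-x$ and
$\eta(t)=\int_0^te$. The controller is
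\[
u=K_0\eta+\sum_{j=1}^nK_je^{(j-1)},\qquad K_j\in\R^{m\times m}.
\]
It is a PI controller for $n=1$ and a PID controller for $n=2$. We identify
the gains with the polynomial $K(s)=\sum_{j=0}^nK_js^j$. The setting
of~\cite{Zhao} is the case in which every $K_j$ is a multiple of $I$.

By strong monotonicity, a unique input $u^\circ$ holds the plant at rest at
$x^\circ$. For invertible $K_0$, set
\[
y=\eta-K_0^{-1}u^\circ,\qquad v=(\dot y,\dots,y^{(n)}),\qquad
z=(y,v),\qquad q=u-u^\circ .
\]
The closed loop becomes
\begin{equation}\label{eq:loop}
y^{(n+1)}=-F(v,q),\qquad q=K(d/dt)\,y,
\end{equation}
where $F\in\mathcal F(L,b)$ and $F(0,0)=0$. The class is invariant under
translations of $u$, so every such $F$ and every initial value $z(0)$ occur.

\begin{definition}[Gain regions]\label{def:regions}
Among the gains $K$ with $K_0$ invertible, we distinguish four sets.
\begin{itemize}
\item $K\in\Omega(L,b)$, the \emph{system-level region}, if there are
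$M,\alpha>0$ such that, for all $f\in\mathcal F(L,b)$, all setpoints and all
initial conditions, the solution exists for $t\ge0$ and satisfies
$|z(t)|\le Me^{-\alpha t}|z(0)|$.
\item $K\in\Olin(L,b)$ if
$\det\bigl(s^{n+1}I+\Theta K(s)+\sum_{j=1}^nD_js^j\bigr)$ is Hurwitz for all
real matrices with $\norm{D_j}\le L_j$ and $\He\Theta\succeq bI$.
\item $K\in\Ocq(L,b)$ if some $P\succ0$ satisfies
$P\mathcal A+\mathcal A^\top P\preceq-I$ for the state matrices $\mathcal A$
of all these linear closed loops.
\item $K\in\Oosc(L,b)$ if, for some $C^\infty$ plant in $\mathcal F(L,b)$,
some setpoint and some initial condition, the error $e$ is periodic and
nonconstant.
\end{itemize}
\end{definition}

As in~\cite{Zhao}, $\Ocq\subseteq\Omega\subseteq\Olin$. The first inclusion
follows from the mean value theorem, and the second by taking $F$ linear.
Gains in $\Oosc$ do not even achieve $e(t)\to0$, so $\Oosc$ is disjoint
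from $\Omega$.

Rescaling the input and replacing $y(t)$ by $y(\lambda t)$ shows that, for
$\lambda,c>0$, membership in each of the four sets is preserved by
\begin{equation}\label{eq:scaling}
K(s)\mapsto c^{-1}\lambda^{n+1}K(s/\lambda),\qquad
L_j\mapsto\lambda^{n+1-j}L_j,\qquad b\mapsto cb .
\end{equation}

\subsection{Gains with prescribed resonances}

Fix $\eps\in(0,1/2]$, an integer $r\ge1$, and real numbers
$a_1,\dots,a_r,\beta,Q$ with
\begin{equation}\label{eq:data}
\eps^{-2}\le a_j\le\beta-1,\qquad \beta+a_j\le Q\qquad(1\le j\le r).
\end{equation}
Put $\beta_0=\beta$ and $\beta_j=\beta+a_j$, and let
\[
k=Q^8,\qquad S=\begin{bmatrix}1&0\\0&Q^3\end{bmatrix},\qquad
E=\begin{bmatrix}-1&1\\-2&2\end{bmatrix}.
\]
Note that $E^2=E$. For $1\le j\le r$ and $0\le l\le r$, define the complex
blocks
\begin{align}
A_j(s)&=S\bigl[k(s-\ii a_j)I+(1+\ii a_j)E+Q^3(I-E)\bigr]S,\label{eq:A}\\
B_l(s)&=k(s-\ii\beta_l)+\frac{\beta_l^2}{1-\eps^2}.\label{eq:B}
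\end{align}
The real form of $\diag(A_1,\dots,A_r,B_0,\dots,B_r)$ has size $6r+2$. For
any $m\ge6r+2$, append $m-6r-2$ scalar \emph{padding} blocks $k(s+1)$, and
call the result $K_{\rm pi}(s)$. The \emph{resonant gain} is
\begin{equation}\label{eq:K}
K(s)=K_{\rm pi}(s)\quad(n=1),\qquad
K(s)=(s+Q^{-3})K_{\rm pi}(s)\quad(n=2).
\end{equation}

\begin{proposition}[Robustness of resonant gains]\label{prop:res}
There is an absolute integer constant $Q_0$ such that, under \eqref{eq:data}
and $Q\ge Q_0$, the gain \eqref{eq:K} has the following properties.

{\rm i)} $K\in\Olin(L,1)$ whenever $|L|\le1/10$.

{\rm ii)} Suppose that some $\tau\in[0,2\pi]$ satisfies
\begin{equation}\label{eq:separate}
|e^{\ii a_j\tau}-1|\le\eps\quad(1\le j\le r),\qquad
|e^{\ii\beta\tau}-1|\ge3/2 .
\end{equation}
Then $K\in\Omega(L,1)$ whenever $|L|\le1/10$.

{\rm iii)} Suppose that $a_1,\dots,a_r,\beta$ are integers, and that there
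are $\Lambda>0$ and weights $w_j\ge0$ with sum $1$ such that
\begin{equation}\label{eq:dominate}
|e^{\ii\beta t}-1|\le\Lambda\,d_A(t)\quad(t\in\R),\qquad
d_A(t):=\Bigl(\sum_{j=1}^rw_j|e^{\ii a_jt}-1|^2\Bigr)^{1/2}.
\end{equation}
Then $K\in\Oosc(L,1+\eps^2/2)\subseteq\Oosc(L,1)$ whenever
$L_n\ge200\,\eps(\Lambda+1)$.
\end{proposition}

The proof is given in Section~\ref{sec:proofs}.

\begin{remark}
The oscillation in iii) runs through two frequency conversions. A state
nonlinearity turns motion of the $A$ blocks, at the frequencies $a_j$, into
forcing of the weakly damped $B$ blocks at the frequencies $\beta_l$. An
input nonlinearity then mixes $\beta$ with $\beta+a_j$ and drives the $A$
blocks at the difference frequency $a_j$. A linear plant can do neither.
The time shift in \eqref{eq:separate} nearly fixes the motion of the $A$
blocks but changes that of the $B$ blocks, which obstructs the first
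conversion for every static map with a small Lipschitz constant.
\end{remark}

\subsection{Failure of algebraic descriptions}

\begin{theorem}[A curve of gains that detects the integers]\label{thm:curve}
Let $n\in\{1,2\}$, $m\ge8$ and $b>0$. There are gains $K^\nu$, defined for
real $\nu\ge\nu_0$ with $\nu_0$ an absolute constant, whose entries are
rational functions of $\nu$ and which satisfy:

{\rm i)} $K^\nu\in\Olin(L,b)$ for every $\nu$, whenever $|L|\le\nu/10$;

{\rm ii)} $K^\nu\in\Omega(L,b)$ for $\nu\in\Z+\frac12$, whenever
$|L|\le\nu/10$;

{\rm iii)} $K^\nu\in\Oosc(L,b)$ for $\nu\in\Z$, whenever $L_n\ge400/\nu$.
\end{theorem}

\begin{proof}
Let $\nu_0=\max\{2,Q_0\}$ and take the resonant gain with
\[
r=1,\qquad \eps=\nu^{-3},\qquad a_1=\nu^6,\qquad\beta=\nu^7,\qquad Q=\nu^8 .
\]
These data satisfy \eqref{eq:data}. If $\nu$ is a half-integer, then
$\tau=2\pi/a_1$ gives $e^{\ii a_1\tau}=1$ and $e^{\ii\beta\tau}=-1$, so
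\eqref{eq:separate} holds. If $\nu$ is an integer, then
$|e^{\ii\nu a_1t}-1|\le\nu|e^{\ii a_1t}-1|$. Thus \eqref{eq:dominate} holds
with $\Lambda=\nu$, and $200\eps(\Lambda+1)\le400/\nu^2$. Apply
Proposition~\ref{prop:res} and then \eqref{eq:scaling} with $\lambda=\nu$
and $c=b$. Rationality in $\nu$ is clear from \eqref{eq:A}--\eqref{eq:K}.
\end{proof}

An expansion of the real field is \emph{o-minimal} if every subset of $\R$
definable in it is a finite union of points and intervals~\cite{vdDries}.
The real field itself is o-minimal, and its definable sets are the
semialgebraic sets.

\begin{corollary}[No algebraic description or approximation]\label{cor:tame}
Let $n\in\{1,2\}$, $m\ge8$, $b>0$ and $0<L\le L'$. No semialgebraic set
contains $\Omega(L',b)$ and is disjoint from $\Oosc(L,b)$. The same holds
for sets definable in any o-minimal expansion of the real field. In
particular, no such set $\mathcal S$ satisfies
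$\Omega(L',b)\subseteq\mathcal S\subseteq\Omega(L,b)$, and
\[
\Ocq(L,b)\subsetneq\Omega(L,b)\subsetneq\Olin(L,b).
\]
\end{corollary}

\begin{proof}
If $\mathcal S$ were such a set, then $\{\nu\ge\nu_0:K^\nu\in\mathcal S\}$
would be a finite union of points and intervals. By
Theorem~\ref{thm:curve}, it would contain every large half-integer and no
large integer, which is impossible. The sets $\Ocq$ and $\Olin$ are
semialgebraic by the Tarski--Seidenberg theorem, so neither equals $\Omega$.
\end{proof}

\begin{remark}
For fixed $m\ge8$, the corollary applies to every criterion built from
finitely many polynomial inequalities and real quantifiers. This includes
LMIs of fixed size, sum-of-squares tests of bounded degree, and frequency
inequalities with rational multipliers of bounded order. By Wilkie's
theorem~\cite{Wilkie}, allowing real exponentials and logarithms does not
help. Since the obstruction is a periodic error, the corollary also covers
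the weaker objective $e(t)\to0$.
\end{remark}

\section{Computational hardness of the gain region}
\label{sec:hard}

A set without an algebraic description may still be easy to test; the
integers are an example. With many resonances, however, choosing between
\eqref{eq:separate} and \eqref{eq:dominate} becomes a hard problem of
simultaneous Diophantine approximation.

\begin{theorem}[Hardness for every constant gap]\label{thm:hard}
Fix $n\in\{1,2\}$, a rational $b>0$, and bounds $0<L\le L'$. Given $m$ and
rational $m\times m$ gains $K$ written in binary, it is NP-hard to
distinguish
\[
K\in\Omega(L',b)\qquad\text{from}\qquad K\in\Oosc(L,b),
\]
even under the promise that $K\in\Olin(L',b)$.
\end{theorem}

The proof is given in Section~\ref{sec:proofs}. Since $L$ and $L'$ may be
arbitrarily far apart, the margin
$\sup\{\ell>0:K\in\Omega((\ell,\dots,\ell),b)\}$ has no polynomial-time
constant-factor approximation unless $\mathrm P=\mathrm{NP}$. For scalar PI
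gains with $k_p>0$, $0<k_i<bk_p^2$ and $m\ge2$, the same margin is simply
$bk_p-k_i/k_p$ by~\cite{Zhao}.

\section{Scope and limits of the obstruction}
\label{sec:scope}

The preceding results allow any constant loss in $L$ but none in $b$. We now
show that, for PI control, a loss in $b$ removes the obstruction on a family
of gains that includes our examples in even dimension.

Call $K$ \emph{regular} if $K_n=K_n^\top\succ0$ and $\det K(s)$ is Hurwitz.
Call it \emph{complex-linear} if $m$ is even and $K$ is the real form of a
complex matrix polynomial. The resonant gains are regular. Indeed, their
leading coefficient is positive and diagonal, $\det A_j$ has the zeros
$\ii a_j-(1+\ii a_j)/k$ and $\ii a_j-Q^3/k$, and the remaining factors are
plainly Hurwitz. They are complex-linear when $m$ is even.

\begin{theorem}[Quadratic trade-off between the bounds]\label{thm:slack}
Let $n=1$ and $L,L',b>0$.

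{\rm i)} If $K\in\Olin(L,b)$ is regular and complex-linear, then
$K\in\Omega(L',b')$ for every
\[
b'>b\bigl(1+(L'/L)^2\bigr).
\]

{\rm ii)} If $m\ge8$ is even and $L'\le L$, some regular complex-linear
$K\in\Olin(L,b)$ belongs to $\Oosc(L',b')$ for
\[
b'=b\bigl(1+10^{-8}(L'/L)^2\bigr).
\]
\end{theorem}

The proof is given in Section~\ref{sec:proofs}.

\begin{remark}
Taking $L'=L$ and using \eqref{eq:scaling} gives a design rule. If a regular
complex-linear PI gain stabilizes all linear plants, then multiplying it by
any factor greater than $2$ makes it regulate the full nonlinear class.
\end{remark}

\section{Proofs of the main results}
\label{sec:proofs}

We first prove a stability test for regular gains and use it for parts i)
and ii) of Proposition~\ref{prop:res}. We then construct the periodic
solutions of part iii). Theorems~\ref{thm:hard} and~\ref{thm:slack} follow.

\subsection{A stability test with one time shift}

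For a regular $K$, $\omega\in\R$ and $\psi>0$, put $H=K(\ii\omega)^{-1}$ and
\begin{equation}\label{eq:Psi}
\Psi(\omega,\psi)=\Bigl(b-\frac1{4\psi}\Bigr)I
+\He\bigl((\ii\omega)^{n+1}H\bigr)
-\psi|L|^2\Bigl(\sum_{j=1}^n\omega^{2j}\Bigr)H^*H .
\end{equation}
The next lemma is a multiplier criterion in the spirit
of~\cite{ZamesFalb,MegretskiRantzer}. We prove it directly, because the input
Jacobian has no upper bound and the decay must be uniform over the class.

\begin{lemma}\label{lem:test}
Let $K$ be regular.

{\rm a)} If for each $\omega$ there is $\psi>0$ with
$\Psi(\omega,\psi)\succ0$, then $K\in\Olin(L,b)$.

{\rm b)} Let $\psi(\omega)=c_0+c_1|e^{\ii\omega\tau}-1|^2$ with $c_0>0$ and
$c_1,\tau\ge0$. If $\Psi(\omega,\psi(\omega))\succeq\delta I$ for some
$\delta>0$ and all $\omega$, then $K\in\Omega(L,b)$.
\end{lemma}

\begin{proof}
a) Suppose an admissible linear closed loop has a root $s=\ii\omega$, and
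let $\xi\ne0$ be a null vector of its characteristic matrix. Put
$q=K(s)\xi\ne0$ and $g=\sum_jD_js^j\xi$. Then
$|g|^2\le|L|^2\sum_j\omega^{2j}|Hq|^2$. Since
$\Re q^*g\ge-|q|^2/(4\psi)-\psi|g|^2$, we obtain
\[
0=\Re q^*\bigl(s^{n+1}Hq+\Theta q+g\bigr)\ge q^*\Psi(\omega,\psi)q>0 .
\]
Thus no admissible linear closed loop has a root on the imaginary axis. The
admissible matrices form a convex set and the characteristic polynomial is
monic of fixed degree. It therefore suffices to find one stable member.

By regularity, $s^{n+1}K(s)^{-1}-sK_n^{-1}$ is proper and has no pole in
$\Re s\ge0$, so its norm there is at most some $C_0$. Take $D_j=0$ and
$\Theta=\theta I$ with $\theta>\max\{b,C_0\}$. A root with $\Re s\ge0$ would
give a vector $q\ne0$ with
\[
0=\Re q^*\bigl(s^{n+1}K(s)^{-1}+\theta I\bigr)q\ge(\theta-C_0)|q|^2>0.
\]
Hence this member is stable.

b) Below, $C$ denotes positive constants that do not depend on $F$ or on the
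solution of \eqref{eq:loop}. The map $g(v):=F(v,0)$ is $|L|$-Lipschitz and
vanishes at $0$. Strong monotonicity in $q$ gives, along every solution,
\begin{equation}\label{eq:J}
J:=\langle y^{(n+1)}+bq+g(v),\,q\rangle\le0 .
\end{equation}

\emph{Step 1: a growth bound.}
The function $V=\sum_{j=0}^{n-1}|y^{(j)}|^2+q^\top K_n^{-1}q$ is a positive
definite quadratic form in $z$. The difference $\dot q-K_ny^{(n+1)}$ is
linear in $z$, so \eqref{eq:J} gives
$\dot V\le2\langle y^{(n+1)},q\rangle+C|z|^2\le CV$. Solutions therefore
exist for all $t\ge0$, and
\begin{equation}\label{eq:growth}
|z(t')|\le C|z(t)|\qquad(t\le t'\le t+1).
\end{equation}

\emph{Step 2: an integral bound.}
Fix $T>0$. Extend $y|_{[0,T]}$ to a $C^n$ function on $\R$ that vanishes
outside $[-1,T+1]$, using Hermite polynomials of degree at most $2n+1$ on
the two added intervals. Define $v,z,q,J$ from the extension by the same
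formulas. On the added intervals, the derivatives of $y$ of orders
$0,\dots,n+1$ are bounded by $C|z(0)|$ and $C|z(T)|$, respectively. With
\eqref{eq:J} on $[0,T]$, this gives
$\int_\R J\le C(|z(0)|^2+|z(T)|^2)$.

Write $\gamma(t)=g(v(t))$. For every real $t$,
\[
|\gamma(t)|\le|L|\,|v(t)|,\qquad
|\gamma(t+\tau)-\gamma(t)|\le|L|\,|v(t+\tau)-v(t)| .
\]
Square these inequalities, integrate, and add them with weights $c_0,c_1$.
For the unitary Fourier transform, Plancherel's theorem yields
$\int\psi|\hat\gamma|^2\le|L|^2\int\psi|\hat v|^2$. Hence
\[
\int_\R\langle\gamma,q\rangle\,dt\ge
-\int_\R\Bigl(\frac{|\hat q|^2}{4\psi}+\psi|L|^2|\hat v|^2\Bigr)d\omega .
\]
Since $\hat y=H\hat q$, we get
$\int J\ge\int\hat q^*\Psi\hat q\ge\delta\int|q|^2$. Regularity makes
$(1+|\omega|^n)\norm H$ bounded, so $\int|z|^2\le C\int|q|^2$. Thus
\begin{equation}\label{eq:dich}
\int_0^T|z|^2\,dt\le C\bigl(|z(0)|^2+|z(T)|^2\bigr)\qquad(T>0).
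\end{equation}

\emph{Step 3: all solutions decay.}
Let $\mathcal B$ be the set of initial states whose solutions tend to $0$.
For such a solution, apply \eqref{eq:dich} from time $t$ and let
$T\to\infty$. This gives
$\mathcal I(t):=\int_t^\infty|z|^2\le C|z(t)|^2=-C\dot{\mathcal I}(t)$, and
so $\mathcal I(t)\le Ce^{-t/C}|z(0)|^2$. By \eqref{eq:growth},
$|z(t+1)|^2\le C\mathcal I(t)$. Consequently,
\begin{equation}\label{eq:exp}
|z(t)|\le Me^{-\alpha t}|z(0)|\qquad(t\ge0,\ z(0)\in\mathcal B),
\end{equation}
with $M,\alpha>0$ independent of $F$. By part a), the linearization at $0$
is stable, so $\mathcal B$ is nonempty and open. By continuous dependence,
\eqref{eq:exp} passes to limits of initial states, so $\mathcal B$ is
closed. Hence $\mathcal B$ is the whole state space.
\end{proof}

\subsection{Stability of the resonant gains}

In this subsection and the next, all constants in $O(\cdot)$ are absolute,
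and $Q_0$ is taken large enough to absorb them.

\begin{proof}[Proof of Proposition~\ref{prop:res}, parts i) and ii)]
Let $b=1$ and $|L|\le1/10$. The \emph{center} of $A_j$ is $a_j$, and that of
$B_l$ is $\beta_l$. All centers lie in $[4,Q]$. The \emph{window} of a block
with center $c$ is $\{\omega:|\omega-c|\le Q^{-2}\}$; padding blocks have no
window. We claim that $\Psi(\omega,\psi)\succeq(\eps^2/2)I$ whenever
\begin{equation}\label{eq:psi}
1\le\psi\le5\eps^{-2},\qquad
\begin{cases}
\psi\le3&\text{if $|\omega|$ is in the window of some $A_j$},\\
\psi\ge\eps^{-2}&\text{if $|\omega|$ is in the window of some $B_l$}.
\end{cases}
\end{equation}
These conditions are even in $\omega$. It therefore suffices to check the
claim for each block $A_j$, $B_l$ or $k(s+1)$ at all real $\omega$. Let $W$
be the inverse of the block at $s=\ii\omega$.

\emph{Step 1: estimates for $W$.}
Because $E$ is idempotent,
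\[
A_j(\ii\omega)^{-1}=\zeta\,S^{-1}ES^{-1}
+\frac{S^{-1}(I-E)S^{-1}}{Q^3+\ii k(\omega-a_j)},\qquad
\zeta:=\frac1{1+\ii a_j+\ii k(\omega-a_j)} .
\]
With $\mathbf e=(1,0)^\top$, it follows for every $\omega$ that
\begin{equation}\label{eq:WA}
A_j(\ii\omega)^{-1}=-\zeta\,\mathbf e\mathbf e^*+O(Q^{-3}),\qquad
\Re\zeta=|\zeta|^2\le1 .
\end{equation}
Also $|B_l(\ii\omega)^{-1}|\le(1-\eps^2)/\beta_l^2$ for every $\omega$.

Outside the window of a block with center $c$, we have
$k|\omega-c|\ge Q^6\ge2c$, so $\norm W=O(1/(k|\omega-c|))$. There also
$(1+|\omega|)/|\omega-c|=O(Q^3)$. The Hermitian part $N$ of
$A_j(\ii\omega)$ or $B_l(\ii\omega)$ does not involve $k$ or $\omega$, and
$\norm N=O(Q^9)$. Since $\He W=W^*NW$, outside the window we get
\begin{equation}\label{eq:off}
(1+|\omega|)\norm W=O(Q^{-5}),\qquad \omega^2\norm{\He W}=O(Q^{-1}).
\end{equation}
For a padding block, $W=1/(k(1+\ii\omega))$ satisfies \eqref{eq:off} for all
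$\omega$. For every block and every $\omega$, therefore,
$|\omega|\norm W=O(Q)$.

\emph{Step 2: a common bound for PI and PID.}
Put $\vartheta=1$ if $n=1$, and $\vartheta=\ii\omega/(\ii\omega+Q^{-3})$ if
$n=2$. On each block,
\begin{equation}\label{eq:theta}
(\ii\omega)^nH=\ii\omega\vartheta W,\qquad
|\omega|\,|\vartheta-1|\le Q^{-3},\qquad
\sum_{j=1}^n\omega^{2j}H^*H\preceq(1+\omega^2)W^*W .
\end{equation}
The corresponding block of $\Psi$ is thus bounded below by
\begin{equation}\label{eq:block}
\Bigl(1-\frac1{4\psi}-O(Q^{-2})\Bigr)I-\omega^2\He W
-\frac{\psi}{100}(1+\omega^2)W^*W .
\end{equation}

\emph{Step 3: proof of the claim.}
Outside the window of the block, \eqref{eq:off} and $1\le\psi\le5Q$ show
that \eqref{eq:block} is at least $(3/4-O(Q^{-1}))I$.

In the window of $A_j$ we have $\psi\le3$ and $1+\omega^2\le2\omega^2$. By
\eqref{eq:WA}, $W^*W\preceq2|\zeta|^2\mathbf e\mathbf e^*+O(Q^{-6})I$. So
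\eqref{eq:block} is at least
\[
\bigl(\tfrac34-O(Q^{-1})\bigr)I
+\bigl(1-\tfrac{12}{100}\bigr)\omega^2|\zeta|^2\mathbf e\mathbf e^* .
\]

In the window of $B_l$ we have $\omega^2/\beta_l^2=1+O(Q^{-2})$ and
$1+\omega^2\le2\beta_l^2$. Using $\eps^{-2}\le\psi\le5\eps^{-2}$ and
$\beta_l\ge\eps^{-2}$, we find that \eqref{eq:block} is at least
\[
1-\frac{\eps^2}4-(1-\eps^2)-\frac{\eps^{-2}}{10\beta_l^2}-O(Q^{-2})
\ge\frac{13}{20}\eps^2-O(Q^{-2}).
\]
Since $Q^{-2}\le\eps^2/Q$, the claim follows in all three cases.

\emph{Step 4: choice of $\psi$.}
No $A$ window meets a $B$ window, because $\beta_l-a_j\ge1$. Thus
\eqref{eq:psi} holds if we take $\psi=\eps^{-2}$ when $|\omega|$ is in a $B$
window and $\psi=1$ otherwise. Lemma~\ref{lem:test}a) proves part i).

For part ii), take $\psi(\omega)=1+\eps^{-2}|e^{\ii\omega\tau}-1|^2$. This
function is even and has values in $[1,5\eps^{-2}]$. By \eqref{eq:separate},
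$\psi(a_j)\le2$. Also $|e^{\ii\beta_l\tau}-1|\ge3/2-\eps\ge1$, so
$\psi(\beta_l)\ge1+\eps^{-2}$. Since $|\psi'|\le2\tau\eps^{-2}\le4\pi Q$, on
each window $\psi$ differs from its value at the center by at most
$4\pi/Q\le1$. Hence \eqref{eq:psi} holds, and Lemma~\ref{lem:test}b) applies.
\end{proof}

\subsection{Construction of the periodic solutions}

\begin{lemma}\label{lem:extend}
Let $\gamma(t)=e^{tN}\gamma_0\in\R^d$ be periodic and nonconstant, with $N$
skew-symmetric. Let $h:\R\to\R^{d'}$ be smooth, and suppose that
$|h(t)-h(t')|\le c|\gamma(t)-\gamma(t')|$ for all $t,t'$, where $c>0$. Then
$h=\Phi\circ\gamma$ for some smooth $2c$-Lipschitz map
$\Phi:\R^d\to\R^{d'}$.
\end{lemma}

\begin{proof}
The image $\Gamma$ of $\gamma$ is a smooth embedded circle, and $h$ induces
a smooth $c$-Lipschitz map $h_0$ on it. On a sufficiently thin open tube
around $\Gamma$, the nearest-point projection $\Pi$ is smooth and
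$\frac32$-Lipschitz~\cite[Theorem~4.8]{Federer}. Kirszbraun's
theorem~\cite{Kirszbraun} extends $h_0\circ\Pi$ from the tube to a
$\frac32c$-Lipschitz map $\Phi_0$ on $\R^d$. Let $\Phi_\delta$ be its
mollification at scale $\delta$. Choose a smooth $\kappa:\R^d\to[0,1]$ that
has compact support in the tube and equals $1$ on $\Gamma$. Then
$\Phi=\kappa\Phi_0+(1-\kappa)\Phi_\delta$ is smooth and equals $h_0$ on
$\Gamma$. Its derivative has norm at most
$\frac32c+\sup|\nabla\kappa|\sup|\Phi_0-\Phi_\delta|$, which is at most $2c$
for small $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}, part iii)]
\emph{Step 1: the signals.}
Put $w'_0=1/2$ and $w'_j=w_j/2$, and let
$d_B(t)^2=\sum_{l=0}^rw'_l|e^{\ii\beta_lt}-1|^2$. We have
\[
|e^{\ii a_jt}-1|\le|e^{\ii\beta_jt}-1|+|e^{\ii\beta t}-1|,\qquad
|e^{\ii\beta_jt}-1|\le|e^{\ii a_jt}-1|+|e^{\ii\beta t}-1| .
\]
Squaring and averaging the first inequality gives $d_A^2\le4d_B^2$.
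Minkowski's inequality, applied to the second, gives
$d_B(t)\le d_A(t)+|e^{\ii\beta t}-1|$. By \eqref{eq:dominate},
\begin{equation}\label{eq:dd}
d_A\le2d_B,\qquad d_B\le(\Lambda+1)d_A .
\end{equation}
Subscripts $A$ and $B$ will denote the components in the two groups of
blocks. Define $q(t)$ by
\[
q_{A,j}(t)=\sqrt{w_j}\,e^{\ii a_jt}\,\mathbf e,\qquad
q_{B,l}(t)=\frac{16}{\eps}\sqrt{w'_l}\,e^{\ii\beta_lt},
\]
with zero padding components. Let $y$ be the periodic solution of
$K(d/dt)y=q$. Each block is driven at its center $c$. By \eqref{eq:theta},
on that block $y^{(n)}=\ii c\,\vartheta Wq$ and
$y^{(n+1)}=-c^2\vartheta Wq$, with $\vartheta$ and $W$ evaluated at
$\omega=c$.

\emph{Step 2: the required nonlinear terms.}
Let $\Theta$ act as multiplication by $2+\ii a_j$ on block $A_j$, by
$1+\eps^2$ on each block $B_l$, and by $2$ on the padding. Put
$h=-y^{(n+1)}-\Theta q$. Its padding components vanish.

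On block $A_j$, \eqref{eq:WA} and \eqref{eq:theta} give
$\vartheta W\mathbf e=-\mathbf e/(1+\ii a_j)+O(Q^{-3})$. Using
$a^2/(1+\ii a)+\ii a=\ii a/(1+\ii a)$, we obtain
\begin{align*}
y^{(n)}_{A,j}&=-\Bigl(\frac{\ii a_j}{1+\ii a_j}\,\mathbf e+O(Q^{-2})\Bigr)
\sqrt{w_j}\,e^{\ii a_jt},\\
h_{A,j}&=-\Bigl(\Bigl(2+\frac{\ii a_j}{1+\ii a_j}\Bigr)\mathbf e
+O(Q^{-1})\Bigr)\sqrt{w_j}\,e^{\ii a_jt}.
\end{align*}
The two coefficient vectors do not depend on $t$. The first has norm at
least $1/2$, and the second has norm at most $4$. On block $B_l$,
\[
h_{B,l}=-\bigl(1+\eps^2-\vartheta(1-\eps^2)\bigr)q_{B,l},
\]
and this coefficient has modulus at most $2\eps^2+Q^{-3}\le3\eps^2$.
Together with \eqref{eq:dd}, these formulas give
\begin{align*}
|h_A(t)-h_A(t')|&\le4d_A(t-t')\le\frac\eps2\,|q_B(t)-q_B(t')|,\\
|h_B(t)-h_B(t')|&\le48\eps\,d_B(t-t')
\le96\eps(\Lambda+1)\,|y_A^{(n)}(t)-y_A^{(n)}(t')| .
\end{align*}
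The frequencies are integers, so Lemma~\ref{lem:extend} applies to the
curves $q_B$ and $y_A^{(n)}$. It yields smooth maps $\varphi$ and $\chi$,
with Lipschitz constants at most $\eps$ and $192\eps(\Lambda+1)$, such that
$h_A=\varphi(q_B)$ and $h_B=\chi(y_A^{(n)})$.

\emph{Step 3: the plant.}
For $v=(v_1,\dots,v_n)$, define
\[
F(v,q)=\Theta q+\bigl(\varphi(q_B),\ \chi(v_{n,A}),\ 0\bigr).
\]
Then $y^{(n+1)}=-F(v,q)$ along our signals. The only nonzero state Jacobian
is $\partial F/\partial v_n$, whose norm is at most
$192\eps(\Lambda+1)\le L_n$. For a real vector $\xi$ with components
$\xi_A,\xi_B,\xi_{\rm pad}$,
\[
\xi^\top\frac{\partial F}{\partial q}\,\xi\ge
2|\xi_A|^2+(1+\eps^2)|\xi_B|^2+2|\xi_{\rm pad}|^2-\eps|\xi_A||\xi_B|
\ge\Bigl(1+\frac{\eps^2}2\Bigr)|\xi|^2 .
\]
Hence the smooth plant
$f(x_1,\dots,x_n,u)=F(-x_1,\dots,-x_n,\,u+K_0y(0))$ belongs to
$\mathcal F(L,1+\eps^2/2)$. With setpoint $0$, its closed loop has the
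solution
\[
x=-\dot y,\qquad \eta=y-y(0),\qquad u=q-K_0y(0).
\]
This solution has $\eta(0)=0$, and its error $e=\dot y$ is periodic and
nonconstant.
\end{proof}

\subsection{Reduction from Label Cover}

A Label Cover instance consists of a bipartite graph on $U\cup V$, a label
set $[R]=\{1,\dots,R\}$, and a map $\pi_{\su\sv}:[R]\to[R]$ for each edge
$\su\sv$, where $\su\in U$ and $\sv\in V$. A labeling of the vertices
satisfies this edge if $\pi_{\su\sv}$ sends the label of $\su$ to that of
$\sv$. We use the following standard consequence of the PCP and parallel
repetition theorems~\cite{ALMSS,Raz}.

\begin{quote}
For every $\sigma\in(0,1)$ there is $R$ such that it is NP-hard to
distinguish instances in which some labeling satisfies all edges from
instances in which no labeling satisfies more than a fraction $\sigma$ of
them. This holds for graphs in which all vertices of $U$ have the same
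positive degree.
\end{quote}

We may assume that $R$ is a power of two, by adding labels that each
$\pi_{\su\sv}$ treats like label $1$. Let $\mathsf H$ be an $R\times R$
matrix with entries $\pm1$ and $\mathsf H^\top\mathsf H=RI$.

Introduce a variable $x_0$ and, for each vertex $\mathsf w$, a vector of
variables $x_{\mathsf w}=(x_{\mathsf w,i})_{i\in[R]}$. Let $d$ be the total
number of variables. Let $\mathcal C$ be the list of linear forms
\[
\sum_ix_{\sv,i}-x_0\quad(\sv\in V),\qquad
\sum_{i:\,\pi_{\su\sv}(i)=j}x_{\su,i}-x_{\sv,j}
\quad(\su\sv\text{ an edge},\ j\in[R]).
\]
Let $p\ge32$ be the least power of two such that
\begin{equation}\label{eq:p}
\sigma p^2\ge8R^2G,\qquad G:=d+|\mathcal C|\log_2p .
\end{equation}
For fixed $\sigma$, the number $p$ is polynomial in the size of the instance.
Since $G\ge R$, we also have $p^2\ge8R^3$. Define three kinds of forms.
\begin{itemize}
\item The $2R|U|$ \emph{cost forms} are $x_{\su,i}$ and
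$(\mathsf Hx_\su)_i$, for $\su\in U$ and $i\in[R]$.
\item The $G$ \emph{guard forms} are $p$ times each variable, and $2^lc$ for
$c\in\mathcal C$ and $0\le l<\log_2p$.
\item The \emph{target form} is $T=(p/2)x_0$.
\end{itemize}
Each form is nonzero and has integer coefficients. Their absolute values are
at most $p$ and sum to at most $pR$.

Write $\tn t$ for the distance from $t$ to $\Z$, so that
$4\tn t\le|e^{2\pi\ii t}-1|\le2\pi\tn t$. For $\theta\in\R^d$, let
\[
D(\theta)^2=\frac1{4R|U|}\sum_{c\ \rm cost}\tn{c(\theta)}^2
+\frac1{2G}\sum_{c\ \rm guard}\tn{c(\theta)}^2 .
\]
The weights in this expression add up to $1$.

\begin{lemma}\label{lem:sound}
If no labeling satisfies more than a fraction $\sigma$ of the edges, then
$\tn{T(\theta)}^2\le2\sigma p^2D(\theta)^2$ for every $\theta\in\R^d$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the largest value of $\tn{c(\theta)}$ over the guard forms.
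Then $p\theta=x+\delta$, where $x\in\Z^d$ and all entries of $\delta$ have
modulus at most $\gamma$. After translating $\theta$ by an integer vector,
all entries of $x$ have modulus at most $p/2$.

If $\gamma\ge1/(4R)$, or if $x_0$ is even, then
$\tn{T(\theta)}\le2R\gamma$. Since $D(\theta)^2\ge\gamma^2/(2G)$, the
assertion then follows from \eqref{eq:p}. Assume from now on that
$\gamma<1/(4R)$ and that $x_0$ is odd.

Every $c\in\mathcal C$ satisfies $c(x)\equiv0\pmod p$. Otherwise
$2^lc(x)/p\in\Z+\frac12$ for some $0\le l<\log_2p$. As
$|2^lc(\delta)/p|\le(R+1)\gamma/2<1/4$, the guard form $2^lc$ would then
force $\gamma>1/4$.

Since $x_0$ is odd, each $\sv\in V$ has a label $j$ with
$x_{\sv,j}\not\equiv0\pmod p$. Assign it one such label. For each edge
$\su\sv$, some $i$ with $\pi_{\su\sv}(i)=j$ then has $x_{\su,i}\ne0$. Let
$s_\su\ge1$ be the size of the support of $x_\su$, and label $\su$ uniformly
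at random from that support. The expected fraction of satisfied edges is at
least the average of $1/s_\su$ over $U$. By the hypothesis and Jensen's
inequality, the average of $s_\su$ is at least $1/\sigma$.

Next, the sum of $\tn{c(x)/p}^2$ over the $2R$ cost forms of $\su$ is at
least $Rs_\su/p^2$. Indeed, if $\sum_i|x_{\su,i}|\le p/2$, the forms
$(\mathsf Hx_\su)_i$ contribute exactly $R|x_\su|^2/p^2$. Otherwise the
forms $x_{\su,i}$ contribute $|x_\su|^2/p^2\ge1/(4R)\ge R^2/p^2$.

For a cost form, $|c(\delta)|\le R\gamma<1/4$, while $\tn{c(x)/p}$ is either
$0$ or at least $1/p$. Hence $\tn{c(\theta)}\ge\frac34\tn{c(x)/p}$, and
\[
D(\theta)^2\ge\frac9{16}\cdot\frac1{4R|U|}\sum_{\su\in U}\frac{Rs_\su}{p^2}
\ge\frac1{8\sigma p^2}.
\]
Since $\tn{T(\theta)}^2\le1/4$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix an integer $\lambda\ge\max\{1,10|L'|\}$ and a rational $\sigma\in(0,1)$
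with $13000\lambda\sqrt\sigma\le L_n$. Given a Label Cover instance, number
the variables $0,\dots,d-1$, starting with $x_0$. Put $N=p^3$ and
$\mathbf n=(1,N,\dots,N^{d-1})$. List the cost and guard forms as
$c_1,\dots,c_r$, and set
\[
a_j=p^2|c_j(\mathbf n)|,\quad a_{\max}=\max_ja_j,\quad
\beta=p^2T(\mathbf n)+a_{\max},\quad \eps=\frac{13}p,\quad
Q=\max\{Q_0,2\beta\}.
\]
The coefficients of $c_j$ have modulus at most $p<N-1$, so $c_j(\mathbf n)$
is a nonzero integer. Hence \eqref{eq:data} holds. Let $K$ be the resonant
gain with these data and $m=6r+2$. The integer $Q$ has $O(d\log p)$ binary
digits, so $K$ can be computed in polynomial time. The reduction outputs
$\widetilde K(s)=b^{-1}\lambda^{n+1}K(s/\lambda)$. By
Proposition~\ref{prop:res}\,i) and \eqref{eq:scaling}, we always have
$\widetilde K\in\Olin(L',b)$.

\emph{Case 1: some labeling satisfies all edges.}
Let $x\in\{0,1\}^d$ be its indicator vector, with $x_0=1$. Then $c(x)=0$ for
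all $c\in\mathcal C$. Thus $c(x)/p$ is an integer for each guard form, and
lies in $\{0,\pm1/p\}$ for each cost form. Also $T(x)/p=1/2$.

Put $t_0=p^{-1}\sum_{i=0}^{d-1}x_iN^{-i}\in[0,1]$. Since $p$ divides $N$,
each entry of $t_0\mathbf n$ is within $2/(pN)$, modulo $1$, of the
corresponding entry of $x/p$. The value of each form changes by at most
$2R/N\le1/p$ modulo $1$. Hence $\tn{c_j(t_0\mathbf n)}\le2/p$ and
$\tn{T(t_0\mathbf n)}\ge1/2-1/p$. For $\tau=2\pi t_0/p^2$, we obtain
\[
|e^{\ii a_j\tau}-1|\le\frac{4\pi}p\le\eps,\qquad
|e^{\ii\beta\tau}-1|\ge4\Bigl(\frac12-\frac3p\Bigr)\ge\frac32 .
\]
Proposition~\ref{prop:res}\,ii) and \eqref{eq:scaling} give
$\widetilde K\in\Omega(L',b)$.

\emph{Case 2: no labeling satisfies more than a fraction $\sigma$ of the
edges.}
Let $w_j$ be half the weight of $c_j$ in $D^2$, and add $1/2$ to the weight
of one index with $a_j=a_{\max}$. For $t\in\R$, put
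$\theta=p^2t\,\mathbf n/(2\pi)$. Then $d_A(t)^2\ge8D(\theta)^2$ and
$|e^{\ii a_{\max}t}-1|\le\sqrt2\,d_A(t)$. By Lemma~\ref{lem:sound},
\[
|e^{\ii\beta t}-1|\le2\pi\tn{T(\theta)}+|e^{\ii a_{\max}t}-1|
\le\bigl(\pi\sqrt\sigma\,p+\sqrt2\bigr)d_A(t).
\]
Since $\sqrt\sigma\,p\ge\sqrt8$, condition \eqref{eq:dominate} holds with
$\Lambda+1\le5\sqrt\sigma\,p$. Therefore
$200\eps(\Lambda+1)\le13000\sqrt\sigma\le L_n/\lambda$.
Proposition~\ref{prop:res}\,iii) and \eqref{eq:scaling} give
$\widetilde K\in\Oosc(L,b)$.
\end{proof}

\subsection{The trade-off between the uncertainty bounds}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
i) Regard $K_0$ and $K_1=K_1^*\succ0$ as complex matrices of size $m/2$. Fix
$\omega\ne0$ and put $C=K(\ii\omega)/(\ii\omega)=K_1-\ii K_0/\omega$. For a
complex unit vector $\xi$, let
\[
X=|C\xi|^2>0,\qquad Y=\Re\xi^*K_0\xi .
\]

We first show that $Y-bX+L\sqrt X<0$. Suppose not, and set
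\[
q=C\xi,\qquad D_1=-Lq\xi^*/|q|,\qquad h=-\ii\omega\xi-D_1\xi .
\]
Then $\Re q^*h=Y+L|q|\ge b|q|^2$. Write $h=\alpha q+h_\perp$ with
$q^*h_\perp=0$, so that $\Re\alpha\ge b$. The matrix
$\Theta=\alpha I+(h_\perp q^*-qh_\perp^*)/|q|^2$ satisfies $\Theta q=h$ and
$\He\Theta\succeq bI$. Moreover, $\norm{D_1}=L$, and
$s^2I+\Theta K(s)+D_1s$ annihilates $\xi$ at $s=\ii\omega$. The real forms
of $\Theta$ and $D_1$ thus contradict $K\in\Olin(L,b)$.

By the Toeplitz--Hausdorff theorem, applied to $C^*C+\ii\He K_0$, the pairs
$(X,Y)$ form a compact convex set. The function $Y-bX+L\sqrt X$ attains its
negative maximum on this set at some $(X_0,Y_0)$. By first-order optimality,
its linearization at that point is negative on the whole set. With
$\mu=L/(2\sqrt{X_0})$, this reads
\begin{equation}\label{eq:tangent}
Y+\frac{L^2}{4\mu}<(b-\mu)X\qquad\text{for all unit vectors }\xi .
\end{equation}
Let $s_0$ be a zero of $\det K$, and let $\xi$ be a unit null vector of
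$K(s_0)$. For this vector, $Y=-(\Re s_0)\,\xi^*K_1\xi>0$. Hence
\eqref{eq:tangent} forces $\mu<b$, and so
\[
bC^*C-\He K_0\succeq\frac{L^2}{4b}I .
\]
Now $C^{-1}=\ii\omega H$ and $\He H=H^*(\He K_0)H$. Congruence by $C^{-1}$
gives
\[
bI+\He\bigl((\ii\omega)^2H\bigr)-\frac{L^2}{4b}\,\omega^2H^*H\succeq0 .
\]
This holds for every $\omega\ne0$, and trivially for $\omega=0$. It
therefore holds for the real form as well. For the bounds $(L',b')$ and the
constant $\psi=L^2/(4bL'^2)$, the matrix \eqref{eq:Psi} thus satisfies
$\Psi\succeq\bigl(b'-b-b(L'/L)^2\bigr)I$. Lemma~\ref{lem:test}b) with
$c_1=0$ proves part i).

ii) Put $\eps=L'/(6000L)$. Take $r=1$, an integer $a_1\ge\eps^{-2}$,
$\beta=2a_1$ and $Q=\max\{Q_0,3a_1\}$. Then \eqref{eq:data} holds, and so
does \eqref{eq:dominate} with $\Lambda=2$. By Proposition~\ref{prop:res},
the resonant gain lies in $\Olin(1/10,1)$ and in
$\Oosc(600\eps,1+\eps^2/2)$. Apply \eqref{eq:scaling} with $\lambda=10L$ and
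$c=b$. The resulting gain is regular and complex-linear, and it lies in
$\Olin(L,b)$ and in $\Oosc(L',b(1+\eps^2/2))$. Since
$\eps^2/2\ge10^{-8}(L'/L)^2$, part ii) follows.
\end{proof}

\section{Conclusion}

The exact descriptions of~\cite{Zhao} depend on the gains being scalar, and
not only on the uncertainty classes. With matrix gains and at least eight
channels, the PI and PID regions for the same classes depend on integer
relations among resonant frequencies. For a fixed input bound, they admit no
semialgebraic approximation within a constant factor in the state bounds.
In growing dimension, such an approximation is also NP-hard.

Our examples use coupled gains whose entries have widely different sizes,
and the curve in Theorem~\ref{thm:curve} is unbounded. We do not know
whether the exact region is semialgebraic for $2\le m\le7$ or for diagonal
gains. We also do not know whether the hardness persists for integer gains
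of polynomial magnitude.

\end{document}
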